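# Security games on matroids with nearly linear dependence on the ground set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Matroid Base Game* a defender picks a basis of a matroid, and an attacker picks an element $e$ at a cost $c(e)$. If $e$ lies in the basis, the attack succeeds with probability $p(e)>0$. Baïou and Barahona compute a Nash equilibrium in $O(m^6\,IO)$ time, where $m$ is the number of elements and $IO$ is the time for one call to an independence oracle. For a matroid of rank $\rho$, we give a randomized algorithm that finds exact equilibrium strategies for both players with $O(m\rho\log^4 m)$ oracle calls and $m^3\log^{O(1)}m$ other operations, in expectation. A second algorithm finds them in expected total time $O(m\rho^3\log^4 m\,IO)$. The payoff and the attacker's strategy alone are found, with high probability, in $O(m\rho\log^4 m\,IO)$ time. The bounds do not depend on $p$ or $c$. They count arithmetic at unit cost and assume $IO\ge\rho$.

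## 1 Introduction

Let $M$ be a matroid of rank $\rho$ on a set $E$ of $m$ elements, given by an independence oracle. In the *Matroid Base Game* the *defender* selects a basis $B$, and the *attacker*, without seeing $B$, selects an element $e$ and pays $c(e)$. When $e\in B$ the defender is detected with probability $p(e)>0$. The defender wants detection to be unlikely. The attacker wants the detection probability minus the expected cost to be large.

Szeszlér [18] solved this game in $O(m^{10}IO)$ time. Baïou and Barahona [3] reduced this to $O(m^6IO)$. They obtain the payoff from at most $m$ submodular minimizations, and then decompose a point of the base polytope into bases. Submodular minimization has since become faster: Ene and Nguyen [8] need $O(m^2\log m)$ evaluations and $m^3\log^{O(1)}m$ other operations. In the scheme of [3] this gives the payoff with $O(m^3\log m)$ evaluations of the rank function. Even for one minimization the bound is quadratic in $m$, however small the rank is.

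Quanrud [17] gives packing algorithms that are nearly linear in $m$, but they are pseudopolynomial for integer capacities and approximate for real ones. For spanning trees there are almost-linear time algorithms that use the structure of the graph [5, 19].

Here we solve the game exactly with a number of oracle calls that is nearly linear in $m$. We prove three bounds.

| Output | Oracle calls | Other operations | Guarantee |
|---|---|---|---|
| Both strategies | $O(m\rho\log^4m)$ | $m^3\log^{O(1)}m$ | always correct, expected cost |
| Payoff and attacker's strategy | $O(m\rho\log^4m)$ | $O(m\rho^2\log^4m)$ | correct with high probability |
| Both strategies | $O(m\rho^3\log^4m)$ | $O(m\rho^4\log^4m)$ | always correct, expected cost |

We know of no earlier published exact algorithm for arbitrary $p$ and $c$ whose number of independence calls is subquadratic in $m$. Already for $\rho=1$ one needs $\Omega(m)$ calls, since the matroid may have only one non-loop. We do not know whether the factor $\rho$ is necessary. When $\rho$ is proportional to $m$, our first bound is still about $m^2$ calls. Unlike the algorithm of [3], ours are randomized.

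The first bound rests on two new subroutines. One is a push-relabel algorithm, in the framework of Frank and Miklós [9] and Quanrud [17], that inspects only a few random bases before it relabels an element. It gives a rough solution. The other uses the rough solution to imitate the greedy algorithm with $O(\rho\log^2m)$ calls instead of $m$. It combines random sampling, as used for matroids by Karger [14], with the stored fundamental circuits of a few random bases. We finish with flow computations. The idea that an approximate solution can be made exact because the rank is integral is due to Narayanan [16], and the use of exchange graphs for this problem goes back to Cunningham [6].

Section 2 fixes notation and states the results that we use. Section 3 states our theorems and reduces the game to approximate packing problems. Section 4 gives the push-relabel algorithm, and Section 5 the substitute for the greedy algorithm. Section 6 treats matroids of small rank.

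## 2 Preliminaries

We write $r$ for the rank function, $\mathrm{sp}(A)$ for the span of $A$, $\bar A$ for $E\setminus A$, and $\chi^A$ for the incidence vector of $A$. A *flat* is a set equal to its span. For a vector $u$ we put $u(A)=\sum_{e\in A}u(e)$. For two vectors we put
$$\mathrm{ex}(z,u)=\sum_{e\in E}\big(z(e)-u(e)\big)^+ .$$
This quantity satisfies the triangle inequality.

We assume that $\rho\ge1$ and that $m$ exceeds a suitable constant. An arithmetic operation, a comparison and the choice of a random index each take unit time. Our oracle calls involve at most $\rho+1$ elements, and we assume $IO\ge\rho$. *With high probability* means with probability at least $1-m^{-\alpha}$, for any prescribed constant $\alpha$. Throughout, $k=\lceil\kappa\log_2m\rceil$, where the constant $\kappa$ is large enough in terms of $\alpha$.

### 2.1 Matroid polyhedra

A *mixture* is a probability distribution $y$ on bases. Its *load* is $z=\sum_By(B)\chi^B$. A vector $u$ is *feasible* if some mixture has load $z\le u$. Replacing each $u(e)$ by $\min\{1,u(e)\}$ changes neither feasibility nor $\mathrm{ex}(z,u)$ for a load $z$. Define
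$$s_u(A)=r(A)+u(\bar A)-\rho .$$

**Theorem 1 (Edmonds [7])** *A vector $u$ is feasible if and only if $s_u(A)\ge0$ for all $A\subseteq E$.*

The inequalities for the sets $E-e$ imply $u\ge0$.

Put $d_B(A)=r(A)-|B\cap A|$. We say that the basis $B$ is *tight* for $A$ if $d_B(A)=0$. The sets for which $B$ is tight include $\emptyset$ and $E$. They are closed under taking spans and, by submodularity, under union and intersection.

For a mixture $y$ with load $z$, put $d_z(A)=r(A)-z(A)=\sum_By(B)d_B(A)$. The numbers $d_B(A)$ are nonnegative integers, so the bases that are not tight for $A$ have total weight at most $d_z(A)$. Since $d_z(A)=s_z(A)$, for every $u$ we have
$$d_z(A)\le s_u(A)+\mathrm{ex}(z,u).\tag{1}$$

### 2.2 Flows on fundamental circuits

For a basis $B$, let $C(B,e)$ be the minimal subset of $B$ that spans $e$. The *table* of $B$ lists these sets for all $e$, and takes $m\rho$ oracle calls to compute. For $X\subseteq B$ we have $\mathrm{sp}(X)=\{e: C(B,e)\subseteq X\}$.

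A *$B$-flow* is a vector $\phi\ge0$ indexed by the pairs $(e,f)$ with $e\notin B$ and $f\in C(B,e)$. For each such pair, $B+e-f$ is a basis. We put
$$|\phi|=\sum\phi(e,f),\qquad \partial\phi=\sum\phi(e,f)\,(\chi^{\{e\}}-\chi^{\{f\}}).$$
If $B$ is tight for $A$, then $e\in A$ implies $C(B,e)\subseteq A$. In that case
$$\partial\phi(\bar A)=\sum\{\phi(e,f): e\notin A,\ f\in A\},\qquad (u-\chi^B)(\bar A)=s_u(A).\tag{2}$$

Let $b\in\mathbb R^E$ be nonnegative outside $B$. The network $\mathcal N(B,b)$ has an arc of capacity $b(e)$ from the source to each $e\notin B$. It has an arc of infinite capacity for each pair $(e,f)$ as above, and an arc of capacity $(-b(f))^+$ from each $f\in B$ to the sink. The network is bipartite with $\rho$ inner vertices on one side. The bipartite flow algorithms of Ahuja, Orlin, Stein and Tarjan [2], which include a version of the parametric algorithm of Gallo, Grigoriadis and Tarjan [10], give the following.

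**Theorem 2 ([2, 10])** *A maximum flow and a minimum cut in such a network can be found with $O(m\rho^2)$ operations. For a sequence $b_1\le b_2\le\cdots$ of at most $\rho+1$ vectors, given on-line, minimum cuts with nested decreasing sink sides can be found with $O(m\rho^2\log m)$ operations in total.*

**Lemma 3** *If a maximum flow in $\mathcal N(B,b)$ saturates the sink arcs, it gives a $B$-flow with $\partial\phi\le b$ and $|\phi|=\mathrm{ex}(0,b)$. Otherwise let $Y$ consist of the elements $f\in B$ on the sink side of a minimum cut with $b(f)<0$. Then $B$ is tight for $A=\mathrm{sp}(B\setminus Y)$, and $b(\bar A)<0$.*

*Proof.* The first statement is immediate. For the second, $\bar A$ consists of $Y$ and the set $Y'$ of tails of arcs entering $Y$. The set $Y'$ lies on the sink side, so the cut has capacity at least $b(Y')+\sum_{f\in B\setminus Y}(-b(f))^+$. Its capacity is less than $\sum_{f\in B}(-b(f))^+$. Hence $b(Y')+b(Y)<0$. □

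In particular, the flow exists whenever $b(\bar A)\ge0$ for every $A$ for which $B$ is tight. This condition includes $b(e)\ge0$ for $e\notin B$, by taking $A=E-e$.

### 2.3 The cutting plane method

**Theorem 4 (Lee, Sidford and Wong [15]; see also [13])** *Let $0<\delta<1/2$. Suppose that an oracle answers each $w\in[0,1]^n$ with a halfspace that has $w$ on its boundary. There is a randomized algorithm that queries the oracle until the intersection of the cube with the answers contains no ball of radius $\delta$. In expectation it makes $O(n\log(n/\delta))$ queries and $n^3\log^{O(1)}(n/\delta)$ other operations.*

*Within the same bounds, given subgradients, it minimizes a convex function over the standard simplex in $\mathbb R^n$ to within $\delta$ times the range of the function, with high probability.*

## 3 The Matroid Base Game

We recall the formulation used in [3, 18]. If the attacker plays the distribution $x$ and the defender plays a mixture with load $z$, the attacker's payoff is $\sum_ex(e)(p(e)z(e)-c(e))$. The cost term does not depend on the defender, so the Nash equilibria are the saddle points of this function.

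Put $p'(e)=1/p(e)$, $q(e)=c(e)/p(e)$ and $u_\mu=\mu p'+q$. For $A\ne E$ put
$$\mu(A)=\frac{\rho-r(A)-q(\bar A)}{p'(\bar A)},\qquad\text{so that}\qquad s_{u_\mu}(A)=p'(\bar A)\,(\mu-\mu(A)).\tag{3}$$
A mixture holds the payoff to $\mu$ exactly when its load satisfies $z\le u_\mu$. Every basis has at least $\rho-r(A)$ elements in $\bar A$, so the attacker secures $\mu(A)$ with the strategy
$$x(e)=p'(e)/p'(\bar A)\ \text{ for } e\in\bar A,\qquad x(e)=0\ \text{ for } e\in A.\tag{4}$$
By Theorem 1 the equilibrium payoff is $\hat\mu=\max_A\mu(A)$. We need a set that attains this maximum, and a mixture with load at most $\hat u=u_{\hat\mu}$.

**Theorem 5** *Exact equilibrium strategies of both players can be computed with $O(m\rho\log^4m)$ oracle calls and $m^3\log^{O(1)}m$ other operations, in expectation. The output is always correct, and the defender's strategy uses at most $m$ bases.*

**Theorem 6** *There is an algorithm that takes $O(m\rho\log^4m\,IO)$ time and, with high probability, returns $\hat\mu$ and an equilibrium strategy of the attacker.*

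**Theorem 7** *Exact equilibrium strategies of both players can be computed in expected time $O(m\rho^3\log^4m\,IO)$. The output is always correct.*

All three algorithms use the following lemma, which is proved in Section 4.

**Lemma 8** *Let $u\ge0$ and $m^{-4}\le\epsilon\le1$, and put $K=2\lceil m/\epsilon\rceil$. There is an algorithm that either reports failure or returns $K$ bases whose uniform mixture has a load $z$ with $\mathrm{ex}(z,u)\le\epsilon$. If $u$ is feasible, it succeeds with high probability. It uses $O(\epsilon^{-1}m\rho\log^3m)$ oracle calls and $O(\epsilon^{-1}m\rho^2\log^3m)$ other operations.*

### 3.1 The payoff and the attacker's strategy

Here we prove Theorem 6. We first find a list of $O(m)$ bases whose uniform mixture has a load $z_0$ with
$$\mathrm{ex}(z_0,\hat u)\le1/8.\tag{5}$$

Let $e_0$ minimize $c$, and put $\mu_0=\mu(E-e_0)$. Then $-c(e_0)\le\mu_0\le\hat\mu$, so $u_\mu\ge0$ for $\mu\ge\mu_0$. The function
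$$\sigma(\mu)=\sum_e\min\{1,u_\mu(e)\}$$
is continuous and nondecreasing, and has at most $m+1$ linear pieces. For $\mu\ge\mu_0$ its values lie in $[0,m]$.

We maintain numbers $\mu^-\le\mu^+$ and a list of bases whose load satisfies $\mathrm{ex}(z_0,u_{\mu^+})\le1/16$. Initially $\mu^-=\mu_0$, the number $\mu^+$ is large enough that $\sigma(\mu^+)=m$, and the list is a single basis.

While $\sigma(\mu^+)-\sigma(\mu^-)>1/16$, choose $\mu$ so that $\sigma(\mu)$ is the average of these two values. Apply Lemma 8 to $u_\mu$ with $\epsilon=1/16$. On success set $\mu^+=\mu$ and keep the new list. On failure set $\mu^-=\mu$.

There are $O(\log m)$ iterations. With high probability no feasible vector causes a failure, so $\mu^-\le\hat\mu$ throughout. At the end
$$\mathrm{ex}(z_0,\hat u)\le\mathrm{ex}(z_0,u_{\mu^-})\le1/16+\sigma(\mu^+)-\sigma(\mu^-),$$
which gives (5).

Fix a set $\hat A$ with $\mu(\hat A)=\hat\mu$. By (1), (3) and (5) we have $d_{z_0}(\hat A)\le1/8$. Thus a random basis $D$ from the list is tight for $\hat A$ with probability at least $7/8$. We now use Newton's method, as in [3], but search only among the sets for which $D$ is tight.

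**Newton's method on a basis $D$**

**Step 0.** Compute the table of $D$. Set $A=E-e_0$.

**Step 1.** Set $\mu=\mu(A)$, and find a minimum cut in $\mathcal N(D,u_\mu-\chi^D)$.

**Step 2.** If its capacity equals that of the sink arcs, return $A$. Otherwise set $A=\mathrm{sp}(D\setminus Y)$, with $Y$ as in Lemma 3, and go to Step 1.

By Lemma 3, (2) and (3), the value $\mu$ strictly increases. At termination $\mu\ge\mu(A')$ for every $A'\ne E$ for which $D$ is tight. With the cuts of Theorem 2 the sets $Y$ are nested. They are also distinct and nonempty, so there are at most $\rho$ of them. The method therefore takes $m\rho$ oracle calls and $O(m\rho^2\log m)$ operations.

We run it for $k$ independent choices of $D$ and keep the best set. With high probability its value is $\hat\mu$, and (4) gives the attacker's strategy. The applications of Lemma 8 dominate the cost. This proves Theorem 6. □

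### 3.2 The defender's strategy

Fix an integer $N\ge m$, and put
$$\theta=\frac1{4Nm},\qquad\gamma=\frac{\theta}{3Nm}.$$
A *fine packing* of $u$ is a mixture of at most $N$ bases whose load $z$ satisfies $\mathrm{ex}(z,u)\le\gamma$. We show that two fine packings give an exact solution.

**Lemma 9** *Let $u$ be feasible. From a fine packing of $u$ one can compute a feasible vector $u'$ with $\mathrm{ex}(u,u')\le1/(2N)$. From a fine packing of $u'$ one can then compute a mixture with load at most $u$. Apart from reading the two packings, this takes $m\rho$ oracle calls and $O(m\rho^2)$ operations.*

*Proof.* Let $B$ be a basis of weight at least $1/N$ in the first packing. By (1),
$$s_u(A)\ge1/N-\gamma\ge1/(2N)\quad\text{if $B$ is not tight for $A$.}\tag{6}$$
By (2) and Lemma 3 we can write $u=\chi^B+\partial\phi+\beta$, with a $B$-flow $\phi$ and a vector $\beta\ge0$. Replace every entry $t$ of $\phi$ and $\beta$ by $(t-\gamma)^+$, and call the results $\phi'$ and $\beta'$. Put
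$$v=(1-\theta)\chi^B+\partial\phi'+\beta',\qquad u'=v/(1-\theta).$$

Suppose that $B$ is tight for $A$. By (2), $s_u(A)$ is a sum of entries of $\phi$ and $\beta$, and $(1-\theta)s_{u'}(A)$ is the sum of the same entries of $\phi'$ and $\beta'$. Hence
$$s_{u'}(A)=0\qquad\text{or}\qquad0<(1-\theta)s_{u'}(A)\le s_u(A)-\gamma.\tag{7}$$

Write $u-v=\theta\chi^B+\xi$. The vectors $\phi$ and $\beta$ have at most $m^2$ entries together, so $\mathrm{ex}(\xi,0)$ and $\mathrm{ex}(0,\xi)$ are at most $m^2\gamma$. Therefore
$$\mathrm{ex}(u,v)\le\theta\rho+m^2\gamma\le1/(2N).$$
If $B$ is not tight for $A$, this and (6) give $v(\bar A)\ge\rho-r(A)\ge0$, and so $s_{u'}(A)\ge0$. Together with (7) this shows that $u'$ is feasible. In particular $u'\ge v\ge0$, so $\mathrm{ex}(u,u')\le1/(2N)$.

Now let $y$ be a fine packing of $u'$. Put $y'(D)=(1-\theta)y(D)$ if $y(D)>\gamma$, and $y'(D)=0$ otherwise. Define
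$$z'=\sum_Dy'(D)\chi^D,\qquad\theta'=1-\sum_Dy'(D),\qquad b=u-z'-\theta'\chi^B .$$
Then $\theta\le\theta'\le\theta+N\gamma$. If $B$ is tight for $A$, then
$$b(\bar A)=s_u(A)-\sum_Dy'(D)d_D(A).$$
By (1) we have $\sum_Dy(D)d_D(A)\le s_{u'}(A)+\gamma$. In the first case of (7), every $D$ with $y(D)>\gamma$ is therefore tight for $A$, and $b(\bar A)=s_u(A)\ge0$. In the second case, $\sum_Dy'(D)d_D(A)\le(1-\theta)s_{u'}(A)+\gamma\le s_u(A)$, and again $b(\bar A)\ge0$.

Lemma 3 now gives a $B$-flow $\psi$ with $\partial\psi\le b$. Since $b=\xi+(v-z')-(\theta'-\theta)\chi^B$ and $\mathrm{ex}(z',v)\le\gamma$,
$$|\psi|=\mathrm{ex}(0,b)\le m^2\gamma+\gamma+N\gamma\rho\le3Nm\gamma=\theta\le\theta'.$$
Add to $y'$ the weight $\psi(e,f)$ on each basis $B+e-f$, and the weight $\theta'-|\psi|$ on $B$. The result is a mixture with load $z'+\theta'\chi^B+\partial\psi\le u$. □

The algorithms of Theorems 5 and 7 both work by repeated *attempts*. An attempt finds a set $A$ as in Section 3.1, and applies Lemma 9 to $u_{\mu(A)}$. It is abandoned if a step fails or exceeds its cost bound. At the end it checks that the weights form a mixture with load at most $u_{\mu(A)}$. If they do, this mixture and the strategy (4) certify each other, so the output is always correct. It remains to prove Lemma 8 and to compute the two fine packings with constant success probability.

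## 4 Push-relabel with random inspections

Here we prove Lemma 8. We may assume $u\le1$. Put $a(e)=\lceil Ku(e)\rceil$. Let $H$ be the least power of two with
$$\rho\,(1+2\log_2H)\le\epsilon H/2,$$
so that $H=O(\epsilon^{-1}\rho\log m)$.

The algorithm keeps bases $B_1,\dots,B_K$ and a *level* $\ell(e)\in\{0,\dots,H\}$ for each element. Let $g(e)$ be the number of these bases that contain $e$. Call $e$ *short* if $g(e)<a(e)$. Put
$$L_j=\{e:\ell(e)\ge j\},\qquad\Delta=\mathrm{ex}(g,a),\qquad\lambda_t(e)=\min\{\ell(f):f\in C(B_t,e)\},$$
with $\lambda_t(e)=\infty$ for a loop. We have $\lambda_t(e)\ge j$ if and only if $e\in\mathrm{sp}(B_t\cap L_j)$. This can be tested with one oracle call and $O(\rho)$ operations.

**Push-relabel algorithm**

**Step 0.** Let all $B_t$ equal one arbitrary basis, and let all levels be zero.

**Step 1.** If no short element has level less than $H$, stop. Otherwise choose a short element $e$ of minimum level $j$. If $j=0$, go to Step 3.

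**Step 2.** For each $i=1,2,4,\dots$ that divides $j$, in increasing order, draw $ik$ independent uniform indices $t$, and test whether $\lambda_t(e)\le j-i$. At the first success, find an element $f\in C(B_t,e)$ of minimum level, replace $B_t$ by $B_t+e-f$, and go to Step 1.

**Step 3.** Increase $\ell(e)$ by one, and go to Step 1.

The element $f$ is found by binary search with $O(\log m)$ calls, as in [4]. The choice of a minimum level keeps new shortages small, as in the excess scaling algorithm of Ahuja and Orlin [1].

We call $\ell(e)-\ell(f)$ the *drop* of the exchange in Step 2. It is at least $i$. The sum $\sum_e\ell(e)g(e)$ never decreases, grows with every exchange, and is at most $K\rho H$. So there are at most $K\rho H+mH$ iterations.

### 4.1 Analysis of the algorithm

We use three invariants.

(a) *An element of positive level has $g(e)\le a(e)$.* It was short when its level was raised, and $g(e)$ increases only while $e$ is short.

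(b) *If $g$ and $g'$ are the counts at an earlier and a later time, then $g'(e)\ge\min\{g(e),a(e)-1\}$.* An element that leaves a basis has a lower level than every short element, so it is not short.

(c) *No value $\lambda_t(e)$ ever decreases.* It suffices to see that $\mathrm{sp}(B_t\cap L_j)$ never shrinks. This is clear in Step 3. Consider an exchange. If $j\le\ell(f)$, the whole circuit lies in $L_j$ and the span is unchanged. If $j>\ell(f)$, the set $B_t\cap L_j$ loses no element.

**Lemma 10** *With high probability, at all times and for every $e$,*
$$\frac1K\sum_t\big(\ell(e)-\lambda_t(e)\big)^+\le1+2\log_2H.\tag{8}$$

*Proof.* If more than $K/i$ indices satisfy the test in Step 2, all $ik$ draws miss them with probability at most $e^{-k}$. There are polynomially many iterations, so with high probability this never happens.

Let $i$ be a power of two with $2i\le\ell(e)$, and let $j$ be the largest multiple of $i$ less than $\ell(e)$. Then $j\ge\ell(e)-i>0$. When $e$ left level $j$, at most $K/i$ indices had $\lambda_t(e)\le j-i$. By (c) this is still true. Hence at most $K/i$ indices have $\ell(e)-\lambda_t(e)\ge2i$. If $2i>\ell(e)$ there are none.

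Every integer $n\in[0,H]$ is at most one plus the sum of $2i$ over the powers of two $i$ with $2i\le n$. At most $\log_2H$ powers occur, and each contributes at most $2$ to the average in (8). □

For the rest of the analysis, assume that $u$ is feasible and that (8) holds. The next bound is of the type introduced by Hopcroft and Karp [12].

**Lemma 11** *If $h\ge1$ and all short elements have level $h$, then $\Delta\le K\rho(1+2\log_2H)/h$.*

*Proof.* Let $1\le j\le h$. We have $g\le a$ on $L_j$ by (a), and $g\ge a$ outside $L_j$. Feasibility gives $a(\bar L_j)\ge K(\rho-r(L_j))$. Thus
$$\Delta=g(\bar L_j)-a(\bar L_j)\le\sum_td_{B_t}(L_j).$$
Let $D$ be a basis chosen greedily in order of decreasing level, so that $D\cap L_j$ spans $L_j$ for all $j$. Then $d_{B_t}(L_j)$ is at most the number of elements of $D\cap L_j$ outside $\mathrm{sp}(B_t\cap L_j)$. These are the elements $e\in D$ with $\lambda_t(e)<j\le\ell(e)$. Summing over $j$ gives
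$$h\Delta\le\sum_{e\in D}\sum_t\big(\ell(e)-\lambda_t(e)\big)^+,$$
and (8) completes the proof. □

**Lemma 12** *The sum of the drops of all exchanges is $O(mH+K\rho\log^2H)$.*

*Proof.* Let $n_j$ count the exchanges in which the entering element is in $L_j$ and the leaving element is not. The sum of the drops is $\sum_{j=1}^Hn_j$. If level $j$ is never reached, then $n_j=0$. Otherwise let $g_j$ and $\Delta_j$ be the values just before the first element reaches level $j$, and let $g^*$ be the final counts.

No exchange decreases $g(L_j)$. Hence $n_j$ is the sum, over the elements that reach level $j$, of the net change in $g(e)$ after they reach it. By (a) and (b), this change is at most
$$\min\{g^*(e),a(e)\}-\min\{g_j(e),a(e)\}+1 .$$
By (b) this expression is nonnegative for every $e\in E$, so we may sum it over all of $E$. Since $\sum_e\min\{g(e),a(e)\}=K\rho-\Delta$, we obtain $n_j\le m+\Delta_j$.

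Clearly $\Delta_1\le K\rho$. For $j\ge2$, the rule in Step 1 shows that all short elements have level $j-1$ just before level $j$ is first reached. Lemma 11 gives $\Delta_j\le K\rho(1+2\log_2H)/(j-1)$. Summing over $j$ proves the lemma. □

When the algorithm stops, Lemma 11 with $h=H$ gives $\Delta\le\epsilon K/2$. The load $z=g/K$ then satisfies $\mathrm{ex}(z,u)\le(\Delta+m)/K\le\epsilon$.

An iteration that ends in an exchange at the value $i$ uses $O(ik)$ calls, which is $O(k)$ times its drop. An iteration that raises an element from level $j>0$ uses $O(k)$ times the largest power of two dividing $j$. This amounts to $O(kH\log H)$ calls for each element. The total is
$$O\big(k(mH\log H+K\rho\log^2H)\big)=O(\epsilon^{-1}m\rho\log^3m).$$
With a priority queue for the short elements, the number of other operations is $O(\rho)$ times this bound.

For arbitrary $u$, we report failure if these bounds are exceeded or if $\mathrm{ex}(z,u)>\epsilon$ at the end. This proves Lemma 8. □

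## 5 A greedy algorithm with few oracle calls

Here we prove Theorem 5. The cutting plane method needs $O(m\log m)$ bases, and the greedy algorithm spends $m$ calls on each. We show that suitable bases can be found more cheaply once the rough solution of Section 3.1 is known.

In this section $z=z_0$. Fix a basis $B_0$. Draw bases $D_1,\dots,D_k$ independently from the mixture with load $z$, and compute their tables. This is done once and takes $km\rho$ calls. The following procedure receives an ordering of $E$.

**Sampled greedy algorithm**

**Step 1.** Draw $4k\rho$ elements independently, choosing $e$ with probability $z(e)/\rho$. Apply the greedy algorithm to them in the given order, obtaining $e_1,\dots,e_n$. Write $F_i=\mathrm{sp}(\{e_1,\dots,e_i\})$ for $0\le i\le n$.

**Step 2.** For each element of $D_1\cup\dots\cup D_k$, find by binary search the first $F_i$ that contains it, if there is one.

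**Step 3.** For each $i$ such that $|D_l\cap F_i|=i$ for some $l$, read $F_i=\mathrm{sp}(D_l\cap F_i)$ from the table of $D_l$. If $F_i\ne E$ and $d_z(F_i)\le1/2$, mark the first element outside $F_i$.

**Step 4.** Apply the greedy algorithm, in the given order, to $e_1,\dots,e_n$, the marked elements and $B_0$. Return the resulting basis $B$.

The procedure makes $O(k\rho\log m)=O(\rho\log^2m)$ oracle calls, none of them in Step 3. To carry out Step 3, compute for each $l$ and $e$ the largest index that Step 2 assigned to a member of $C(D_l,e)$. Each flat is then read in $O(m)$ time. The whole procedure takes $O(m\rho\log^2m)$ operations.

**Lemma 13** *Suppose that an algorithm uses this procedure at most $m^2$ times, and depends on $D_1,\dots,D_k$ only through the bases returned. With high probability, every returned basis $B$ satisfies*
$$|B\cap S|\ge\min\{r(S),\ z(S)+1/4\}\tag{9}$$
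*for every initial segment $S$ of its ordering.*

*Proof.* We first study an *ideal* procedure. It marks the first element outside $F_i$ for every $F_i\ne E$ with $d_z(F_i)\le1/2$, whether or not some $D_l$ is tight for $F_i$.

Fix an ordering and an initial segment $S$. Reveal the draws of Step 1 one at a time, and let $F$ be the span of the drawn elements that lie in $S$. Put $Z=0$ if
$$r(F)\ge z(S)+1/4\qquad\text{or}\qquad z(S\setminus F)\le1/4.\tag{10}$$
Otherwise put $Z=\lceil z(S)+1/4-r(F)\rceil$. Once (10) holds it continues to hold.

Suppose that $Z\ge1$. Then $z(S\setminus F)>1/4$. Since $z(F)\le r(F)$, we also have $z(S\setminus F)\ge z(S)-r(F)>Z-5/4$. Together these give $z(S\setminus F)\ge Z/4$. So with probability at least $Z/(4\rho)$ the next draw increases $r(F)$, and $Z$ falls by at least one. After $4k\rho$ draws, the expectation of $Z$ is at most $(\rho+1)e^{-k}$. Hence, with high probability, (10) holds for all initial segments in all uses of the procedure.

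After the last draw, $F$ is the flat $F_i$ with $i=|\{e_1,\dots,e_n\}\cap S|$, and $|B\cap S|\ge r(F)$. If $r(F)\ge z(S)+1/4$, or if $S\subseteq F$, then (9) follows. Otherwise (10) gives
$$z(F)\ge z(S)-1/4>r(F)-1/2 .$$
The first element outside $F$ is therefore marked. It lies in $S$, because $S$ is an initial segment not contained in $F$. So
$$|B\cap S|\ge r(F)+1\ge z(F)+1\ge z(S)+3/4,$$
and (9) holds again.

A run with the ideal procedure is independent of $D_1,\dots,D_k$. It meets at most $m^2(\rho+1)$ flats $F_i$ with $d_z(F_i)\le1/2$. For each of them, the probability that no $D_l$ is tight is at most $2^{-k}$. So with high probability every one has a tight $D_l$. In that event, by induction on the uses of the procedure, the real run marks the same elements and returns the same bases as the ideal run. □

### 5.1 Proof of Theorem 5

Take $N=m$. Lemma 9 asks for fine packings of $\hat u$ and of a feasible vector $u'$ with $\mathrm{ex}(\hat u,u')\le1/(2m)$. Let $u$ be either vector, with its entries truncated at one. By (5) we have $\mathrm{ex}(z,u)\le1/4$.

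Given $w\in[0,1]^E$, order $E$ by nondecreasing $w$, and let $B$ be the basis returned by the procedure. For every initial segment $S$, inequality (9) and the feasibility of $u$ give
$$|B\cap\bar S|\le\max\{\rho-r(S),\ z(\bar S)-1/4\}\le u(\bar S).$$
Apply this with $\bar S=\{e:w(e)>\tau\}$ and integrate over $\tau\in[0,1]$. We obtain
$$w\cdot(\chi^B-u)\le0.\tag{11}$$

We now collect bases from a run of the cutting plane method, following Grötschel, Lovász and Schrijver [11]. Use Theorem 4 with $\delta=\gamma/(4m)$. If a query $w$ produces $\chi^B=u$, then $B$ alone is a fine packing. Otherwise answer with the halfspace
$$\{w':(w'-w)\cdot(\chi^B-u)\ge0\}.$$
By (11) it contains every $w'$ with $w'\cdot(\chi^B-u)\ge0$. Let $\mathcal B$ be the set of bases produced.

Suppose that some $w^*\in[0,1]^E$ had $w^*\cdot(\chi^B-u)>\gamma/2$ for all $B\in\mathcal B$. Since $\|\chi^B-u\|_1\le m$, every point of the cube within $\ell_\infty$-distance $\gamma/(2m)$ of $w^*$ would lie in all the halfspaces. These points include a ball of radius $\delta$, which is impossible. By the minimax theorem, with $y$ ranging over the mixtures on $\mathcal B$,
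$$\min_y\ \mathrm{ex}\Big(\sum_By(B)\chi^B,\,u\Big)=\max_{w\in[0,1]^E}\ \min_{B\in\mathcal B}\ w\cdot(\chi^B-u)\le\gamma/2 .$$

The function minimized on the left is explicit and convex, has $O(m\log m)$ variables, and takes values in $[0,\rho]$. By Theorem 4 we minimize it to within $\gamma/2$ with $m^3\log^{O(1)}m$ operations and no oracle calls. Gaussian elimination, as in Carathéodory's theorem, then reduces the mixture to at most $m$ bases with the same load. This is a fine packing of $u$.

We abandon any use of Theorem 4 that exceeds a large constant times its expected cost. By Markov's inequality and Lemma 13, an attempt succeeds with probability at least $1/2$. The two fine packings take
$$km\rho+O(m\log m)\cdot O(\rho\log^2m)=O(m\rho\log^3m)$$
oracle calls, and Section 3.1 takes $O(m\rho\log^4m)$. The other operations number $m^3\log^{O(1)}m$.

Finally, cancel cycles in the bipartite support of the flow $\psi$ of Lemma 9 until this support is a forest. This preserves $\partial\psi$ and $|\psi|$, and takes $O(m^2\rho)$ operations. The mixture then has at most $2m$ bases, and one more elimination leaves at most $m$. □

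## 6 Matroids of small rank

Here we prove Theorem 7. We build a fine packing without cutting planes, by repeatedly subtracting part of a rough solution. To keep the remainder feasible, we subtract only bases that are tight for all nearly tight flats.

Put $\eta=1/(4\rho^2)$. For a mixture with load $z$, let $\mathcal T$ be the family of flats $F$ with $d_z(F)\le\eta$. Call a basis *regular* if it is tight for every member of $\mathcal T$.

**Lemma 14** *The bases that are not regular have total weight at most $1/4$.*

*Proof.* Pick flats $F_1,F_2,\dots$ in $\mathcal T$ so that, for each $i$, some basis is tight for $F_1,\dots,F_{i-1}$ but not for $F_i$. Stop when this is impossible or when $\rho^2$ flats have been picked. The bases that are not tight for all the picked flats have weight at most $\rho^2\eta=1/4$. So some basis $D$ is tight for all of them. Put $X_i=F_i\cap D$, so that $F_i=\mathrm{sp}(X_i)$.

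Say that $X\subseteq D$ *separates* an ordered pair $(f,f')$ of elements of $D$ if $f\in X$ and $f'\notin X$. Suppose that every pair separated by $X_i$ is also separated by an earlier $X_j$. Then
$$X_i=\bigcup_{f\in X_i}\ \bigcap\{X_j:j<i,\ f\in X_j\},$$
where an empty intersection means $D$. On subsets of $D$, the span commutes with intersection. Hence $F_i$ is the span of a union of intersections of earlier flats. Every basis that is tight for the earlier flats is then tight for $F_i$, contrary to the choice of $F_i$.

So each $X_i$ separates a new pair, and at most $\rho(\rho-1)$ flats were picked. The process therefore stopped because no further flat could be picked. Thus every basis that is tight for the picked flats is regular. □

**Lemma 15** *Given a uniform mixture of $K$ bases, its regular bases can be identified with high probability, using $km\rho$ oracle calls and $O(k(m\rho^4+K\rho^2))$ operations.*

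*Proof.* Draw a basis $D$ from the mixture and compute its table. Consider the cuts of $\mathcal N(D,z-\chi^D)$ whose source side meets $D$ in a given set $X$. The smallest has capacity
$$z(E\setminus D)+|X|-z(\mathrm{sp}(X))=z(E\setminus D)+d_z(\mathrm{sp}(X)).$$
We can force $f'\notin X$ by giving its sink arc infinite capacity. We can force $f\in X$ by adding a vertex with infinite arcs from the source and to $f$. So one minimum cut decides whether some $X$ with $\mathrm{sp}(X)\in\mathcal T$ separates $(f,f')$. With at most $\rho^2$ minimum cuts we obtain the sets
$$X_f=\bigcap\{X\subseteq D: f\in X,\ \mathrm{sp}(X)\in\mathcal T\},\qquad f\in D.$$

A basis *passes* if it is tight for $\mathrm{sp}(X_f)$ for every $f\in D$. Testing all $K$ bases takes $O(K\rho^2)$ operations, once these flats have been read from the table.

Each $\mathrm{sp}(X_f)$ is an intersection of members of $\mathcal T$, so every regular basis passes. If $D$ is regular, then each $F\in\mathcal T$ is the span of $F\cap D=\bigcup_{f\in F\cap D}X_f$. In that case only regular bases pass.

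Repeat this for $k$ independent choices of $D$, and keep the bases that always pass. By Lemma 14, with high probability at least one choice is regular. □

**Lemma 16** *Let $u$ be feasible. With high probability, in $O(m\rho^3\log^3m\,IO)$ time one can find a mixture of at most $8m\rho^2$ bases, with load $z'$, such that $\frac43(u-\frac14z')$ is feasible.*

*Proof.* Apply Lemma 8 with $\epsilon=\eta/2$. It returns $K=16m\rho^2$ bases with load $z$. Discard those that are not regular, using Lemma 15. Also discard those that contain an element with $z(e)>2u(e)$. Such an element has $z(e)<2(z(e)-u(e))$, so this second group has weight at most $2\epsilon\le1/4$.

By Lemma 14 at least $K/2$ bases remain. Let $z'$ be the load of the uniform mixture of exactly $K/2$ of them. Then $z'/4\le u$.

Let $F$ be a flat. If $F\in\mathcal T$, then $d_{z'}(F)=0$. Otherwise $d_z(F)>2\epsilon$, and (1) gives
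$$\tfrac14d_{z'}(F)\le\tfrac12d_z(F)\le d_z(F)-\epsilon\le s_u(F).$$
Put $v=\frac43(u-\frac14z')$. In both cases $\frac34s_v(F)=s_u(F)-\frac14d_{z'}(F)\ge0$. Since $v\ge0$, every set $A$ has $s_v(A)\ge s_v(\mathrm{sp}(A))\ge0$. So $v$ is feasible. The time bound follows from Lemmas 8 and 15. □

*Proof of Theorem 7.* Take $N=m^4$, and put $n=\lceil\log_{4/3}(\rho/\gamma)\rceil=O(\log m)$. Starting from a feasible vector $u_1$, apply Lemma 16 a total of $n$ times. This gives loads $z_1,\dots,z_n$ and feasible vectors $u_{i+1}=\frac43(u_i-\frac14z_i)$. Since $u_{n+1}\ge0$,
$$\sum_{i=1}^n\tfrac14\left(\tfrac34\right)^{i-1}z_i\le u_1 .$$
Give the remaining weight $(3/4)^n$ to any basis. The resulting load exceeds $u_1$ by at most $\rho(3/4)^n\le\gamma$ in total. The mixture has $O(m\rho^2\log m)$ bases, which is at most $N$ for large $m$. It is therefore a fine packing of $u_1$, found in $O(m\rho^3\log^4m\,IO)$ time.

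An attempt as in Section 3.2 uses this construction twice and succeeds with high probability. Its other steps take no more time. □
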